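\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand\R{\mathbf{R}}
\newcommand\Z{\mathbf{Z}}
\newcommand\Q{\mathbf{Q}}
\newcommand\F{\mathbf{F}}
\newcommand\E{\mathbf{E}}
\renewcommand\P{\mathbf{P}}
\newcommand\eps{\varepsilon}
\newcommand\CF{\mathcal{F}}
\newcommand\CS{\mathcal{S}}
\newcommand\ord{\operatorname{ord}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Eigenvalue Multiplicities of Random Sign Perturbations of Large Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ be the adjacency matrix of the grid $\{1,\dots,L\}^d$, $d\ge2$, plus a deterministic diagonal of any size, and let $N$ be diagonal with independent uniform entries $\pm\lambda$. When $\lambda=1$ and the deterministic diagonal consists of even integers, we prove that $M+N$ has simple spectrum with high probability for a set of side lengths $L$ of density one. When $\lambda$ is transcendental and the deterministic diagonal lies in $2\lambda\Z$, we prove this for all large $L$. For every $\lambda\ne0$ and every real diagonal, with high probability each eigenvector has at most $L^\eps$ zeros at distance $\eps L$ or more from the boundary, at most $L^\eps$ eigenvalues are repeated, and no multiplicity exceeds two. No localization is assumed.
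\end{abstract}

\maketitle

\section{Introduction}

The question of whether a discrete random matrix has simple spectrum comes from work on graph isomorphism \cite{BGM}. For Wigner matrices it was answered by Tao and Vu \cite{TV}. Gap estimates followed in \cite{NTV}, and an exponentially small failure probability in \cite{CJMS}. Luh, Vogel and Yu \cite{LVY} treated $M+N$, where $N$ is an $n\times n$ subgaussian Wigner matrix and $M$ is deterministic and symmetric with norm up to $\exp(n^{1/16})$. These arguments remove a row and use its $n$ random entries to test an eigenvector of the remaining minor.

That step is unavailable when only the diagonal is random. If the diagonal entries have a bounded density, Minami's estimate \cite{Minami} separates the eigenvalues for every $M$. If they are signs, no such general statement is true, as $M=0$ shows. The basic case to understand is the Anderson--Bernoulli model, in which $M$ comes from a grid.

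\begin{definition}
Let $d\ge2$, $\Lambda=\{1,\dots,L\}^d$ and $n=L^d$. Let $A$ be the adjacency matrix of the nearest-neighbor graph on $\Lambda$, so that the boundary condition is Dirichlet. Given a deterministic $U:\Lambda\to\R$ and a real $\lambda\ne0$, put
\[
H=M+N,\qquad M=A+\operatorname{diag}(U),\qquad N=\lambda\operatorname{diag}(\xi),
\]
where the $\xi_x$ are independent uniform signs. We write $\Lambda_\eta=\Lambda\cap[\eta L,(1-\eta)L]^d$.
\end{definition}

Imbrie \cite{Imbrie} proved level spacing bounds for potentials with a large number of values and weak hopping, where all eigenvectors are localized. For two values, the best result we know that covers the whole spectrum is the following. We refer to the original for its precise setting, and we do not use it below.

\begin{theorem}[\cite{Support}]\label{thm:old}
For the Bernoulli Schr\"odinger operator in a $d$-dimensional volume of side $L$, with probability tending to one, all but $\widetilde O(L^{d-1/8})$ eigenvalues are simple and every multiplicity is at most $8d+1$.
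\end{theorem}

We prove that, under arithmetic hypotheses, there is no repeated eigenvalue at all. For a prime $p$, let $\ord^*_m(p)$ be the multiplicative order of $p$ modulo the largest divisor of $m$ coprime to $p$.

\begin{theorem}\label{thm:main}
Suppose that $U$ takes values in $2\lambda\Z$, with no bound on its size.
\begin{enumerate}
\item[(a)] Let $\lambda$ be algebraic, with $1/(2\lambda)$ not an algebraic integer. Choose a prime ideal of $\Q(\lambda)$ at which $2\lambda$ has positive valuation, and let $p$ be the rational prime below it. If $\delta>0$, $L\ge L_0(d,\lambda,\delta)$ and $\ord^*_{2L+2}(p)\ge L^\delta$, then $H$ has simple spectrum with probability at least $1-L^{-\delta/7}$.
\item[(b)] Let $\lambda$ be transcendental. If $L\ge L_0(d)$, then $H$ has simple spectrum with probability at least $1-L^{-1/5}$.
\end{enumerate}
\end{theorem}

For fixed $p$, the integers $m$ with $\ord^*_m(p)\ge m^{1/3}$ have natural density one. This is a weak form of \cite[Theorem 1]{KP}. Taking $\lambda=1$ and $p=2$ gives the case of random signs.

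\begin{corollary}
For each $d\ge2$ there is a set of integers $L$ of density one such that, for every $U:\Lambda\to2\Z$, the matrix $A+\operatorname{diag}(U+\xi)$ has simple spectrum with probability at least $1-L^{-1/21}$.
\end{corollary}

The probabilistic part of the proof needs no arithmetic hypothesis. For the Dirichlet box, it replaces the exponent $d-1/8$ in Theorem \ref{thm:old} by $\eps$, and the multiplicity $8d+1$ by $2$.

\begin{theorem}\label{thm:zeros}
Let $\eps,B>0$ and $L\ge L_0(d,\eps,B)$. For every $\lambda\ne0$ and every real $U$:
\begin{enumerate}
\item[(i)] with probability at least $1-L^{-B}$, every eigenvector of $H$ has at most $L^\eps$ zeros in $\Lambda_\eps$;
\item[(ii)] the expected number of distinct repeated eigenvalues is at most $L^\eps$;
\item[(iii)] the probability that some eigenvalue has multiplicity at least three is at most $L^{-d+\eps}$.
\end{enumerate}
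\end{theorem}

We do not estimate the size of the gaps, and we do not treat periodic boundary conditions. Theorem \ref{thm:main} leaves out $\lambda=1/2$, which corresponds to a $\{0,1\}$ potential, and for $\lambda=1$ it leaves out side lengths such as $L=2^k-1$. In these cases we obtain only Theorem \ref{thm:zeros}.

\section{Proof Strategy}

Suppose that $E$ is a repeated eigenvalue. After one sign $\xi_x$ is flipped, $E$ is still an eigenvalue, and typically its whole eigenspace vanishes at $x$. If eigenvectors have at most $z$ zeros, double counting bounds the expected number of repeated eigenvalues by $O(z)$. This resampling argument is taken from \cite{Support}. It has little room, since even $z=1$ would give only $O(1)$.

We make up the difference with Galois conjugation. A repeated eigenvalue of degree $k$ produces $k$ repeated eigenvalues, so large degrees are unlikely. For small degrees we use the fact that random signs are constant modulo $2$. If $\lambda=1$ and $U$ is even, then $H+I\equiv A\pmod 2$, and the explicit spectrum of $A$ shows that few eigenvalues of $H$ have small degree. Splitting by degree and reducing modulo primes are familiar in work on irreducibility \cite{BK,OW}. The degrees obtained here are only a small power of $L$, so we need $z\le L^\eps$.

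To bound $z$, we view an eigenvector with many zeros as a solution of an overdetermined linear system. We reveal the equations in an order in which each has a private diagonal segment of random signs. Many equations must then be redundant, and a redundant equation is very unlikely if the solution is arithmetically unstructured on its segment. In higher dimensions too many segments near the edges of $\Lambda$ are short. We therefore move the argument into a small region in the bulk. By the symmetry of $H$, the rank needed to do so follows from the same kind of statement with zeros and sources exchanged, at twice the size. This gives an induction from large scales to small ones.

Propagation along diagonals and the cone property come from work on discrete unique continuation \cite{BLMS,DS,Li,LZ}, and adaptive exposure of the potential is used in \cite{LLZ}. The Fourier estimate is in the manner of Hal\'asz \cite{Halasz}. Counting the steps at which a rank fails to grow is classical in random matrix theory; see \cite{KKS}.

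\section{Auxiliary Results}

Fix $0<\eps\le1/10$ and $B\ge100$, and put
\[
\sigma=\frac{\eps}{20d},\qquad \ell=\lfloor L^{\sigma/(10d^2)}\rfloor,\qquad K=\lceil\log^2L\rceil,\qquad B'=7B+20.
\]
Until Section \ref{sec:simple}, constants and the lower bound on $L$ depend only on $d,\eps,B$. Distances are in the supremum norm unless we write $|\cdot|_1$. We put $\xi_x=2\beta_x-1$. The letter $\beta$ always denotes independent uniform variables on $\{0,1\}$.

\subsection{Anti-concentration}

For a real vector $v$, let $\rho(v)=\sup_a\P(\sum_t\beta_tv_t=a)$. This is unchanged by nonzero scaling or by changing signs of coordinates, and it does not increase when coordinates are added. Adapting the terminology of \cite{LVY}, we call $v$ \emph{poor} if $\rho(v)\le n^{-B}$ and \emph{rich} otherwise. We write $\|\cdot\|$ for the distance to zero in $\R/\Z$.

\begin{lemma}\label{lem:circle}
Let $a,\theta_1,\dots,\theta_m\in\R/\Z$ with all $\|\theta_s\|\ge\delta>0$, and let $\gamma=\min\{1/100,\delta\sqrt m\}$. Then
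\[
\P\Big(\Big\|a+\sum_s\beta_s\theta_s\Big\|\ge\gamma/4\Big)\ge1/16.
\]
\end{lemma}

\begin{proof}
If some $\|\theta_s\|\ge\gamma$, then one of the two values of $\beta_s$ works. Otherwise choose a set $J$ with $\gamma^2\le\sum_J\|\theta_s\|^2\le2\gamma^2$. Lift each $\theta_s$ to $[-1/2,1/2]$ and let $Z=\sum_J(2\beta_s-1)\theta_s$. The Paley--Zygmund inequality gives $\P(|Z|\ge\gamma/2)\ge3/16$, and Chebyshev's inequality gives $\P(|Z|>1/2)\le1/16$. Hence $\|Z\|\ge\gamma/2$ with probability at least $1/8$. Replacing $\beta_s$ by $1-\beta_s$ on $J$ preserves this event and changes the sum by $-Z$. So at least half of the outcomes in the event work.
\end{proof}

\subsection{Counting Lemma}

The next lemma replaces a union bound over energies and vectors.

\begin{lemma}\label{lem:count}
Let $\CF_0\subset\dots\subset\CF_m$ be a filtration of a finite probability space, with $m\le n^2$. Let $F_i(E)$ be $\CF_i$-measurable matrices with the same number of columns, at most $n^2$, whose entries are real polynomials in $E$ of degree at most $n^2$. For fixed $E$ and $v$, call step $i\ge1$ \emph{effective} if
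\[
\P(F_i(E)v=0\mid\CF_{i-1})\le q.
\]
Let $s\ge1$ be an integer. With probability at least $1-(n^9q)^s$, there is no real pair $(E,v)$ that satisfies $F_i(E)v=0$ for all $0\le i\le m$ and has at least $\dim\ker F_0(E)+2s$ effective steps.
\end{lemma}

\begin{proof}
Let $W_i(E)=\bigcap_{j\le i}\ker F_j(E)$. Say that $E$ \emph{stalls} at step $i$ if the event $W_i(E)=W_{i-1}(E)$ occurs and has conditional probability at most $q$ given $\CF_{i-1}$. For a pair as in the statement, each effective step either lowers the dimension or is a stall. So $E$ has at least $2s$ stalls. A fixed energy has $s$ stalls with probability at most $(mq)^s$. The same bound holds for stalls after step $i$ of an $\CF_i$-measurable energy.

Let $\mathcal E_i$ be the set of energies at which $\dim W_i(E)$ exceeds its minimum over $E$. It is $\CF_i$-measurable, and it has at most $n^4$ elements because they are roots of a nonzero minor. Choose $E_*$ outside all these sets, for all outcomes.

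Suppose that $E\notin\mathcal E_{i-1}\cup\mathcal E_i$ stalls at step $i$. Then $W_i(E_*)=W_{i-1}(E_*)$. Throughout the current atom of $\CF_{i-1}$, this equality implies the corresponding one for $E$, since
\[
\dim W_i(E)\ge\dim W_i(E_*),\qquad \dim W_{i-1}(E)=\dim W_{i-1}(E_*).
\]
Thus $E_*$ also stalls at step $i$. Now consider the first $i$ with $E\in\mathcal E_i$, if there is one. Either $E_*$ has $s$ stalls, or an element of some $\mathcal E_i$ has $s$ stalls after step $i$. The probability is at most $(1+(m+1)n^4)(mq)^s\le(n^9q)^s$.
\end{proof}

\subsection{Propagation along Diagonals}

A \emph{diagonal} is a vector $\pm e_i\pm e_j$ with $i\ne j$. We give each argument for $u=e_1+e_d$; the other diagonals follow by symmetry. Write $x=(x',x_d)$. We call $x_d$ the \emph{height} and $x_d-x_1$ the \emph{level} of $x$, so lines in direction $u$ have constant level. Put
\[
\Sigma_u(x)=\{x+tu:0\le t<\ell\}.
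\]

Extend the signs independently to $\Z^d$ and extend $U$ by zero. Let $\mathcal H$ be the resulting operator on functions on $\Z^d$. Only finitely many signs will ever matter. For finitely supported $f$, let $\psi_f$ be the unique solution of $(\mathcal H-E)\psi=f$ that vanishes at all sufficiently low heights. It is computed by solving the equation at $y$ for $\psi(y+e_d)$. We use three facts.

\begin{enumerate}
\item[(P1)] The value $\psi_f(y)$ depends on $\xi_w$ only if $|y'-w'|_1<y_d-w_d$. In particular, $w$ must have smaller height and smaller level than $y$.
\item[(P2)] If all signs except those at $w,w+u,\dots,w+tu$ are fixed, then
\[
\psi_f(w+e_d+tu)=a+2\lambda\sum_{s=0}^t\pm\beta_{w+su}\,\psi_f(w+su).
\]
Here $a$, the coefficients $\pm$ and the values $\psi_f(w+su)$ do not depend on the free signs.
\item[(P3)] If $\psi(y)\ne0$, $e$ is a unit lattice vector, and the homogeneous equation holds at $y+e$, then $\psi$ is nonzero at $y+e$ or at a neighbor of $y+e$ other than $y$.
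\end{enumerate}

Fact (P1) follows by induction on height. For (P2), note that the only neighbors of $y$ with larger level are $y+e_d$ and $y+e_d-u$. Take the alternating sum of the equations along the segment and use (P1). Fact (P3), the cone property, is immediate.

\begin{lemma}\label{lem:move}
Let $\psi=\psi_f$, where $f$ vanishes within distance $3\ell$ of $x$, and let $0\le t\le\ell$. Fix all signs except those within distance $3\ell$ of $x$ and of height at least $x_d$. If $\psi(x)\ne0$, then $\psi$ vanishes on the cube of radius $3K$ about $x+tu$ with probability at most $2^{-K}$.
\end{lemma}

\begin{proof}
Put $h=x_d+t$. Call a line in direction $u$ \emph{near} if its level and its coordinates $2,\dots,d-1$ each differ from those of $x$ by at most $2K$. Call a level \emph{active} if some near line of that level has a point $w$ with $\psi(w)\ne0$ and $x_d\le w_d<h$.

Expose the signs by increasing level. By (P1), we know whether a level is active before exposing it. If it is active, choose such a $w$. By (P2), the value at height $h$ on the line through $w+e_d$ is zero with conditional probability at most $1/2$. This value lies in the cube and is known once the level has been exposed.

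It remains to show that vanishing on the cube forces at least $K$ active levels. Starting at $x$, apply (P3) repeatedly with $e=e_d$. Each step raises the height by $1$ or $2$. A step either equals $u$, or raises the level by $1$ or $2$ and changes each of the coordinates $2,\dots,d-1$ by at most $1$. Through its first $K$ steps of the second kind, the path stays on near lines. During that time it cannot visit the heights $h-1$ and $h$, since those points lie in the cube. It therefore visits at least $K$ distinct levels below height $h$.
\end{proof}

\begin{lemma}\label{lem:poor}
There is a constant $j_0$ such that the following holds for $j\in\{j_0,j_0+1\}$. Let $\psi=\psi_f$, and fix all signs except those on $\Sigma_u(x+ke_d)$, $0\le k<j$. If $\psi$ has at least $\ell^{3/4}$ nonzero values on $\Sigma_u(x)$, then
\[
\E\,\rho\big(\psi|_{\Sigma_u(x+je_d)}\big)\le n^{-B'}.
\]
\end{lemma}

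\begin{proof}
Put $b_k(t)=(2\lambda)^{j-k}\psi(x+ke_d+tu)$. The numbers $b_0(t)$ are fixed. By (P2), as a function of the signs on the $k$th segment,
\begin{equation}\label{eq:walk}
b_{k+1}(t)=a+\sum_{0\le s\le t}\pm\beta_{x+ke_d+su}\,b_k(s).
\end{equation}
Let $G\subset\R$ be the additive group generated by the finitely many possible values of the $b_k(t)$. Let $\theta:G\to\R/\Z$ be a Haar-random homomorphism. Since $G$ is free abelian, $\theta(g)$ is uniform for each $g\ne0$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\rho(b_j)\le\E_\theta\prod_{0\le t<\ell}|\cos\pi\theta(b_j(t))|.
\end{equation}

Let $m=\lfloor\sqrt\ell\rfloor$. Choose $T\ge c\ell^{1/4}$ indices $s\in[0,\ell-40jm)$ with $b_0(s)\ne0$, at mutual distance at least $40jm$. We call them seeds. Put
\[
\delta_0=n^{-B'-1},\qquad \delta_1=\delta_0/4,\qquad \delta_{k+1}=\tfrac14\min\{1/100,\delta_k\sqrt m\}\quad(k\ge1).
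\]
Since $m$ is at least a fixed power of $L$, we can choose $j_0$ so that $\delta_j=1/400$. Outside a set of $\theta$ of measure $2T\delta_0$, every seed satisfies $\|\theta(b_0(s))\|\ge\delta_0$. Fix such a $\theta$.

For a seed $s$, let $J_0=\{s\}$ and $J_k=(s+32(k-1)m,\,s+32km]\cap\Z$. Stage $0$ always succeeds. Stage $k\ge1$ succeeds if $\|\theta(b_k(t))\|\ge\delta_k$ for at least $m$ indices $t\in J_k$. Condition on all signs except those at $x+ke_d+tu$ with $t\in J_k$ and $k<j$, for the various seeds. Expose the rest seed by seed in increasing order, and for each seed in order of $k$. By (P1), stage $k$ is decided before the signs belonging to $J_k$ are exposed.

If stage $k$ succeeds, then \eqref{eq:walk} and Lemma \ref{lem:circle} show that each $t\in J_{k+1}$ meets the next threshold with conditional probability at least $1/16$. So stage $k+1$ succeeds with conditional probability at least $1/32$. Each seed thus succeeds at stage $j$ with probability at least $32^{-j}$, given the earlier seeds. With probability $1-e^{-cT}$, at least $cT$ seeds do so, and then the product in \eqref{eq:fourier} is at most $e^{-c'T}$. Altogether
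\[
\E\rho(b_j)\le2T\delta_0+e^{-cT}+e^{-c'T}\le n^{-B'}.\qedhere
\]
\end{proof}

\section{Structure of Null-vectors}

We now study vectors that satisfy most of the equations $(H-E)\psi=0$. Functions on $\Lambda$ are extended by zero. Let $S$ be the support of $\psi$ and let $D_E(\psi)\subset\Z^d$ be the support of $(\mathcal H-E)\psi$. A point $x\in S$ is \emph{regular} if all its neighbors lie in $S$ and $\psi$ is poor on $\Sigma_u(x)$ for every diagonal $u$.

\begin{proposition}\label{prop:regular}
With probability at least $1-n^{-B}$, for all $E\in\R$ and $\psi\in\R^\Lambda$, all but at most $L^{\sigma/(2d)}|D_E(\psi)|$ points of $S$ are regular.
\end{proposition}

\begin{proof}
We use three kinds of tests, and their images under the symmetries of the lattice. A test at $x$ has a hypothesis and a conclusion, and it \emph{fails} if only the hypothesis holds.
\begin{enumerate}
\item For a given $0\le t\le\ell$: if $x\in S$, then $S$ meets the cube of radius $3K$ about $x+tu$.
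\item For a given $j\in\{j_0,j_0+1\}$: if $|S\cap\Sigma_u(x)|\ge\ell^{3/4}$, then $x+(j+1)e_d+(\ell-1)u\in S$.
\item If $|S\cap\Sigma_u(x)|\ge\ell^{3/4}$, then $\psi$ is poor on $\Sigma_u(x+j_0e_d)$.
\end{enumerate}
We attach linear forms to each test. For the first two they are the evaluations on the target. For the third we take the random form
\[
\sum_{0\le t<\ell}(\beta_t-\beta'_t)\,\psi(x+j_0e_d+tu),
\]
using new auxiliary variables for each $x$. If a test fails, its forms vanish with auxiliary probability at least $n^{-2B}$.

We also attach a set $R_x$ of sites. For the first test it is the free set in Lemma \ref{lem:move}. For the others it is the union of $\Sigma_u(x+ke_d)$ over $0\le k\le j_0+1$. Suppose that $f$ is fixed and vanishes within distance $3\ell$ of $x$. By (P1), the hypothesis for $\psi_f$ does not depend on the signs in $R_x$. When it holds, the forms vanish with probability at most $n^{-B'}$ over these signs and the auxiliary variables. This follows from Lemmas \ref{lem:move} and \ref{lem:poor} and (P2).

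Fix one test, a set $D\subset[0,L+1]^d$ of size $b\ge1$, and points $x_1,\dots,x_{3b}$ that are more than $9\ell$ from one another and from $D$. Order the points by height. Expose first the signs outside all the $R_{x_i}$, and then, at step $i$, the signs in $R_{x_i}$ and the auxiliary variables of $x_i$. By (P1), the test at $x_i$ does not depend on later steps. Apply Lemma \ref{lem:count} to vectors $f\in\R^D$, with $F_0=0$, $q=n^{-B'}$ and $s=b$, taking $F_i(E)f$ to be the forms at $x_i$ evaluated on $\psi_f$. Every $\psi$ with $D_E(\psi)=D$ is of the form $\psi_f$. Hence the probability that some such $E,\psi$ fail the test at all the $x_i$ is at most
\[
n^{6Bb}\,n^{(9-B')b}.
\]
Tests can fail only within distance $\ell$ of $\Lambda$, so there are at most $(2n)^{4b}$ choices of $D$ and the points. There are $O(\ell)$ tests. Summing over all choices and over $b$ gives a probability of at most $n^{-B}$.

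Outside this event, a maximal separated set of failures shows that each test fails at $O(\ell^d|D_E(\psi)|)$ points. It now suffices to prove that $x\in S$ is regular whenever no test fails within distance $C\ell$ of $x$, for a large constant $C$. Indeed, this leaves $O(\ell^{2d+1}|D_E(\psi)|)$ exceptions, which is within the stated bound.

Choose diagonals $u_1,\dots,u_d$ forming a basis of the lattice of vectors with even coordinate sum. By $d$ applications of the first test, $S$ has a point within $3dK$ of $x+\sum t_iu_i$ whenever all $t_i\in[0,\ell]$. So $S$ has at least $c(\ell/K)^d$ points within distance $(d+1)\ell$ of $x$.

For $y$ near $x$, the second test gives
\[
1_S(y)\ge\E\,1_S\big(y-(j+1)e_d-tu\big)-\ell^{-1/4},
\]
where $t$ is uniform in $\{0,\dots,\ell-1\}$ and $j$ is uniform in $\{j_0,j_0+1\}$. Iterate the corresponding inequality $m$ times for each of $\pm u_1,\dots,\pm u_d$, where $m=m(d)$ is large. We obtain
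\[
1_S(y)\ge\E\,1_S(y-Z)-2dm\,\ell^{-1/4},\qquad Z=Z_0+\sum_iT_iu_i.
\]
Here $Z_0,T_1,\dots,T_d$ are independent. The vector $Z_0$ is bounded, and its coordinate sum has each parity with probability $1/2$. Each $T_i$ is a sum of $m$ differences of uniform variables, so $\P(T_i=t)\ge c/\ell$ for $|t|\le m\ell/2$. Consequently $\P(Z=h)\ge c\ell^{-d}$ for all $h$ of norm at most $(d+3)\ell$.

For $y$ within $2\ell$ of $x$ we conclude that $1_S(y)\ge cK^{-d}-2dm\ell^{-1/4}>0$. Thus $S$ contains the cube of radius $2\ell$ about $x$. The third test, applied at $x-j_0e_d$ and its symmetric counterparts, shows that $x$ is regular.
\end{proof}

Proposition \ref{prop:regular} does not exclude large regions of zeros. To exclude them we use the boundary condition. For $X,Y\subset\Lambda$, put
\[
\CS_E(X,Y)=\{\psi\in\R^\Lambda:(H-E)\psi=0\text{ on }\Lambda\setminus X,\ \ \psi=0\text{ on }Y\}.
\]
We call $X$ the set of \emph{sources}. A set is \emph{thin} if it lies in $\Lambda_\eps$, has diameter at most $L/10$, and, for some diagonal $u$, meets each line in direction $u$ at most once.

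\begin{proposition}\label{prop:full}
With probability at least $1-2n^{-B}$, the following holds for all $E\in\R$, all thin $X$ and all nonzero $\psi\in\CS_E(X,\emptyset)$. All but at most $L^{1+\sigma}\Delta$ points of $\Lambda_\eps$ are regular points of $S$, where
\[
\Delta=|X|+L^{d-11/10}.
\]
\end{proposition}

We work on the event of Proposition \ref{prop:regular}. Since $|D_E(\psi)|\le CL^{d-1}$, the set $S$ has at most $CL^{d-1+\sigma}$ irregular points. Put $\eta=4^{-d-1}\eps$.

\begin{lemma}\label{lem:volume}
For $\psi$ as in Proposition \ref{prop:full}, we have $|S\cap\Lambda_\eta|\ge cL^{d-\sigma/2}$.
\end{lemma}

\begin{proof}
First, $S\not\subset\Lambda_\eps$. Suppose otherwise, with $X$ thin in direction $u$. Take a line of maximal level among those meeting $S$, and let $y$ and $z$ be its lowest and highest points in $S$. The equation fails at both $y-e_1$ and $z+e_d$. These are distinct points of one line in direction $u$, a contradiction.

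By symmetry we may take $x\in S$ with $x_1\le\eps L+1$ and with all sites of smaller first coordinate outside $\Lambda_\eps$. Using (P3) in direction $\pm e_1$, move within $S$ until the first coordinate is $\eps L/2+O(1)$. Then, for $i=2,\dots,d$, use (P3) to move the $i$th coordinate toward the center by $4^{-i}\eps L+O(1)$. Each such move changes the other coordinates by at most the same amount, so only equations outside $\Lambda_\eps$ are used. We reach a point of $S$ about which the cube of radius $\eta L$ lies in $\Lambda_\eta\setminus\Lambda_\eps$.

Let $Q_r$ be the cube of radius $r$ about this point, and let $v(r)=|S\cap Q_r|$. For $1\le r<\eta L$,
\[
|D_E(\psi1_{Q_r})|\le2d\big(v(r+1)-v(r-1)\big).
\]
Apply Proposition \ref{prop:regular} to $\psi1_{Q_r}$. By the isoperimetric inequality in $\Z^d$,
\[
v(r)^{1-1/d}\le CL^{\sigma/(2d)}\big(v(r+1)-v(r-1)\big).
\]
So $v^{1/d}$ increases by at least $cL^{-\sigma/(2d)}$ every two steps, and the lemma follows.
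\end{proof}

In the next lemma a \emph{line} is a nonempty intersection of $\Lambda$ with a line in a fixed diagonal direction $u$. Put $\mu(P)=|S\cap P|/|P|$ for a line $P$.

\begin{lemma}\label{lem:lines}
Outside a further event of probability $n^{-B}$, for every $u$ and every $E,X,\psi$ as in Proposition \ref{prop:full}, the number of lines on which $\psi$ is poor is at most $\sum_P\mu(P)+C\Delta$.
\end{lemma}

\begin{proof}
Partition $\Lambda$ into boxes with sides between $L^{3/4}$ and $2L^{3/4}$. Let $\widehat S$ be the union of the boxes that are more than half filled by $S$. The isoperimetric inequality in each box gives
\[
|S\triangle\widehat S|\le CL^{3/4}L^{d-1+\sigma}\le L^{d-1/5}.
\]
Treating lines shorter than $L^{9/10}$ separately, we obtain
\begin{equation}\label{eq:discrepancy}
\sum_P\frac{|P\cap(S\triangle\widehat S)|}{|P|}\le CL^{d-11/10}.
\end{equation}

Take $u=e_1+e_d$. A line of level $\kappa$ has $L-|\kappa|$ points. For $\tau\in(0,1]$, call the $\lceil\tau|P|\rceil$th point of each line $P$ of nonpositive level its \emph{anchor}. There are at most $L^2$ systems of anchors.

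Given values at the anchors and a function $f$ on $X$, we solve $(H-E)\phi=f$ by increasing level. The equations on a line of negative level determine $\phi$ on the next line from its anchor value. For a line $P$ of nonnegative level, all equations but the last determine $\phi$ on the next line. One constraint remains:
\begin{equation}\label{eq:line}
\sum_{y\in P}(-1)^{y_d}\big((H-E)\phi-f\big)(y)=0.
\end{equation}
The values on the next line cancel in this sum. So its left side is $a+\lambda\sum_{y\in P}\pm\xi_y\phi(y)$, where $a$ and $\phi|_P$ depend only on signs of lower level. If the lines are exposed by increasing level, then \eqref{eq:line} is an effective step with $q=n^{-B}$ whenever $\phi|_P$ is poor.

Fix the anchors, $X$, a union of boxes $\widehat S$, and a set $J$ of anchors. Allow nonzero anchor values only in $\widehat S\cup J$, and let $b$ be the number of such anchors. Apply Lemma \ref{lem:count} to the $b+|X|$ free parameters, with $F_0=0$ and
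\[
s=|J|+|X|+\lceil L^{d/4}\rceil.
\]
For a given $s$ there are at most $n^{2s}$ choices, including the choice of orientation. Since $\sum_s n^{(11-B)s}\le n^{-B}$ over the relevant range of $s$, we may assume that the conclusion of the lemma holds for all of them. Every solution is then poor on fewer than $b+|X|+2s$ lines of nonnegative level.

Apply this to $\psi$, taking $J$ to be the set of anchors in $S\setminus\widehat S$, and average over $\tau$. By \eqref{eq:discrepancy}, the number of poor lines of nonnegative level is at most $C\Delta$ plus the sum of $\mu(P)$ over lines of nonpositive level. Exchanging $x_1$ and $x_d$ gives the same bound with the two halves reversed. Add the two bounds; only $L^{d-2}$ lines are counted twice.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:full}]
Fix $u$, and let $\mathcal N$ be the family of lines with more than $\sqrt L$ points in $S$. All but $CL^{d-3/2+\sigma}$ of these contain a regular point, and so $\psi$ is poor on them. Also
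\[
\sum_{P\notin\mathcal N}\mu(P)\le CL^{d-3/2}\log L.
\]
Lemma \ref{lem:lines} therefore gives $\sum_{P\in\mathcal N}(1-\mu(P))\le C\Delta$. So the lines in $\mathcal N$ contain at most $CL\Delta$ zeros, while the other lines contain at most $2L^{d-1/2}$ points of $S$. It follows that
\begin{equation}\label{eq:shift}
|\{x\in S:x+h\in\Lambda\setminus S\}|\le CL\Delta
\end{equation}
for every integer multiple $h$ of a diagonal. The bound on irregular points gives \eqref{eq:shift} for unit vectors too.

Any difference $h$ of two points of $\Lambda$ is a sum of $O(1)$ vectors of these two kinds whose partial sums stay within $\eta L/2$ of the segment $[0,h]$. To see this, split $h$ into $O(1)$ short pieces and use the basis $u_1,\dots,u_d$ on each. If $x\in S\cap\Lambda_\eta$ and $x+h\in\Lambda_\eta\setminus S$, the resulting path stays in $\Lambda$ and leaves $S$ at some step. Summing over $h$ gives
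\[
|S\cap\Lambda_\eta|\,|\Lambda_\eta\setminus S|\le CL^{d+1}\Delta.
\]
By Lemma \ref{lem:volume}, $|\Lambda_\eta\setminus S|\le CL^{1+\sigma/2}\Delta$. Adding the irregular points of $S$ completes the proof.
\end{proof}

\section{Structure of Eigenvectors}

In this section we prove Theorem \ref{thm:zeros}(i). The spaces $\CS_E(X,Y)$ and $\CS_E(Y,X)$ are the kernels of a submatrix of $H-E$ and of its transpose. Hence
\begin{equation}\label{eq:dual}
\dim\CS_E(X,Y)=|X|-|Y|+\dim\CS_E(Y,X).
\end{equation}

A \emph{diamond} of radius $r$ is a translate of $\Omega=\Omega^+\cup\Omega^-$, where
\[
\Omega^+=\{x:x_d\ge1,\ |x'|_1+x_d\le r\}
\]
and $\Omega^-$ is the image of $\Omega^+$ under $x_d\mapsto1-x_d$. We use coordinates relative to the translation. The \emph{columns} of the diamond are the $y\in\Z^{d-1}$ with $|y|_1\le r-1$. Let $m$ be their number, so that $m\asymp r^{d-1}$. To each column we attach two \emph{rays},
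\[
R_y^+=\Sigma_{e_1+e_d}(y,1),\qquad R_y^-=\Sigma_{e_1-e_d}(y,0).
\]
A ray is \emph{good} for $\psi$ if it lies in $\Omega$ and $\psi$ is poor on it.

\begin{lemma}\label{lem:diamond}
Let $k$ be a positive multiple of $4$. With probability at least $1-n^{-k}$, there is no choice of an energy $E$, sets $X,Y\subset\Lambda$ with $|X|\le k$ and $|Y|=2k$, a diamond $\Omega\subset\Lambda_\eps$ disjoint from $X\cup Y$, and $\psi\in\CS_E(X,Y)$, such that
\begin{enumerate}
\item[(a)] $\CS_E(Y,\Omega)=0$, and
\item[(b)] all but at most $k/2$ of the rays are good for $\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $X$, $Y$ and $\Omega$. Let $I$ be the concentric diamond of radius $r-1$. All neighbors of $I$ lie in $\Omega$, and $|\Omega|-|I|=2m$. Thus
\[
\CS_E(X\cup\Omega,Y)=\R^I\oplus W(E),\qquad W(E)=\CS_E(X\cup\Omega,Y\cup I).
\]
The space $W(E)$ is the kernel of a matrix $F_0(E)$ that involves no sign in $\Omega$. If (a) holds, then $\CS_E(Y,X\cup\Omega)=0$, and \eqref{eq:dual} gives
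\[
\dim W(E)=|X|+|\Omega|-|Y|-|I|\le2m-k.
\]

Given $v\in\R^\Lambda$, define $v^+$ by overwriting its values on $\Omega^+-e_d$, from the top down, so that the homogeneous equation holds on $\Omega^+$. Define $v^-$ symmetrically. Neither depends on $v|_I$. For each column consider the linear forms
\[
F_y^+(E)v=v^+(y,0)-v^-(y,0),\qquad F_y^-(E)v=v^-(y,1)-v^+(y,1).
\]
If $\psi\in\CS_E(X,Y)$, then $v=\psi1_{\Lambda\setminus I}$ lies in $W(E)$. Moreover $v^\pm=\psi$ on $\Omega^\pm\mp e_d$, so all the forms vanish.

Keep the forms whose rays lie in $\Omega$, and order them so that $y_1$ is nondecreasing. Expose first all signs outside these rays, and then the rays in this order. We check that this is a valid filtration. As in (P1), the value $v^+(y,h)$ depends on $\xi_w$ only if $|w'-y|_1<w_d-h$. If $w=(z+te_1,1+t)\in R_z^+$ with $z_1\ge y_1$, then
\[
|w'-y|_1=t+|z-y|_1.
\]
So $v^+(y,1)$ does not depend on $\xi_w$, and $v^+(y,0)$ does so only if $z=y$. The values of $v^+$ on $R_y^+$ do not depend on $\xi_w$ either. The same statements hold for the lower half. Each form therefore involves only its own ray and earlier signs.

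As in (P2),
\[
F_y^+(E)v=a+\lambda\sum_{w\in R_y^+}\pm\xi_w\,v^+(w),
\]
where $a$ and the coefficients are known before $R_y^+$ is exposed. The analogous formula holds for $F_y^-$. Each good ray thus gives an effective step with $q=n^{-B}$.

Under (a) and (b) there are at least $2m-k/2\ge\dim W(E)+k/2$ effective steps. By Lemma \ref{lem:count}, this has probability at most $n^{(9-B)k/4}$. There are at most $n^{4k}$ choices of $X,Y,\Omega$, and $B\ge100$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeros}(i)]
We may assume that $\eps\le1/10$ and $B\ge100$. For $k$ a power of two, put
\[
r(k)=\big\lceil(kL^{4\sigma})^{1/(d-1)}\big\rceil.
\]
Let $k_0$ and $k_1$ be the least powers of two with $r(k_0)\ge L^{6\sigma}$ and $r(k_1)\ge L^{1-2\sigma}$. Then $L^\sigma\le k_0\le L^{6d\sigma}$ and $r(k_1)\le3L^{1-2\sigma}$. With probability at least $1-3n^{-B}$, the conclusions of Proposition \ref{prop:full} and of Lemma \ref{lem:diamond} for all $k_0\le k\le k_1$ hold together. On this event we prove the following two statements, for all $E$, by downward induction on $k$.
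\begin{itemize}
\item[$(D_k)$] $\CS_E(Y,\Omega)=0$ for every thin $Y$ with $|Y|\le2k$ and every diamond $\Omega\subset\Lambda_\eps$ of radius $r(k)$.
\item[$(T_k)$] $\CS_E(X,Y)=0$ for all thin $X,Y$ with $|X|\le k$ and $|Y|=2k$.
\end{itemize}

Let $k=k_1$ and $r=r(k)$. By Proposition \ref{prop:full}, the number of zeros in $\Lambda_\eps$ of a nonzero element of $\CS_E(Y,\emptyset)$ is at most
\[
L^{1+\sigma}\big(2r^{d-1}L^{-4\sigma}+L^{d-11/10}\big)=o(r^d).
\]
This proves $(D_{k_1})$.

Next, $(T_{2k})$ implies $(D_k)$. Indeed, a central horizontal layer of $\Omega$ is thin and has at least $cr(k)^{d-1}\ge4k$ points.

Finally, $(D_k)$ implies $(T_k)$. Suppose that $0\ne\psi\in\CS_E(X,Y)$, and put $r=r(k)$. Since $X$ and $Y$ have diameter at most $L/10$, at least $cn$ diamonds of radius $r$ lie in $\Lambda_\eps$ and avoid both. Choose one uniformly. The number of rays that leave it is at most
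\[
C\ell r^{d-2}\le CkL^{4\sigma}\ell/r=o(k).
\]
By Proposition \ref{prop:full}, the expected number of rays that do not start at a regular point of $S$ is at most
\[
Cr^{d-1}L^{1+\sigma-d}\big(k+L^{d-11/10}\big)\le Ck\big(L^{-\sigma}+L^{5\sigma-1/10}\big)=o(k).
\]
So some diamond satisfies (b) of Lemma \ref{lem:diamond}. It satisfies (a) by $(D_k)$, a contradiction.

We have proved $(T_{k_0})$. Suppose that an eigenvector has more than $L^\eps$ zeros in $\Lambda_\eps$. Since $k_0^2\le L^{3\eps/5}$, some cube of diameter at most $L/10$ contains $(2k_0)^2$ of them. Either they meet $2k_0$ lines in direction $e_1+e_d$, or $2k_0$ of them lie on one such line and hence on distinct lines in direction $e_1-e_d$. In both cases we find a thin set of $2k_0$ zeros. This contradicts $(T_{k_0})$ with $X=\emptyset$.
\end{proof}

\section{Simple Spectrum}\label{sec:simple}

For a deterministic set $\mathcal E\subset\R$, let $m_i(\mathcal E)$ be the number of distinct eigenvalues of $H$ in $\mathcal E$ with multiplicity at least $i$.

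\begin{lemma}\label{lem:flip}
For each $0<\eps\le1/10$ and $L\ge L_0(d,\eps)$, for all $\mathcal E$ and all $i\ge1$,
\[
\E\,m_{i+1}(\mathcal E)\le CL^\eps n^{-1}\,\E\,m_i(\mathcal E)+n^{-10}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event in Theorem \ref{thm:zeros}(i), with $\P(\mathcal G^c)\le n^{-20}$. Consider triples $(\xi,E,x)$ such that $\xi\in\mathcal G$, $E\in\mathcal E$ has multiplicity at least $i+1$, and some eigenvector $\psi$ for $E$ is nonzero at $x\in\Lambda_\eps$. Each such pair $(\xi,E)$ lies in at least $cn$ triples.

Let $H'$ be obtained by flipping $\xi_x$. The eigenvectors that vanish at $x$ persist, so $E$ has multiplicity at least $i$ for $H'$. If $H'\phi=E\phi$, then
\[
0=\langle\phi,(H-H')\psi\rangle=\pm2\lambda\phi(x)\psi(x),
\]
so $\phi(x)=0$. The flip is injective on triples. When the new signs lie in $\mathcal G$, a given $E$ is thus reached from at most $L^\eps$ sites $x$. Therefore
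\[
cn\,\E[m_{i+1}(\mathcal E)1_{\mathcal G}]\le L^\eps\,\E\,m_i(\mathcal E)+n^2\P(\mathcal G^c).\qedhere
\]
\end{proof}

Since $m_1(\R)\le n$, parts (ii) and (iii) of Theorem \ref{thm:zeros} follow from Lemma \ref{lem:flip} with $i=1,2$ and a smaller $\eps$.

Now assume the hypotheses of Theorem \ref{thm:main}. Let $\mathcal E_k$ be the set of real numbers of degree at most $k$ over $\Q(\lambda)$. Constants may from here on depend on $\lambda$ in case (a).

\begin{lemma}\label{lem:degree}
For large $L$ and every choice of signs, the following bounds hold.
\begin{enumerate}
\item[(a)] In case (a), with $k=\lfloor L^{\delta/6}\rfloor$, we have $m_1(\mathcal E_k)\le CnL^{-\delta/6}$.
\item[(b)] In case (b), with $k=\lfloor L^{1/4}\rfloor$, we have $m_1(\mathcal E_k)\le CnL^{-1/4}\log L$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), let $\mathcal O$ be the valuation ring of the chosen prime ideal. In case (b), let $\mathcal O$ be the localization of $\Q[\lambda]$ at $(\lambda)$. The residue field $F$ is finite of characteristic $p$ in the first case and is $\Q$ in the second. In both cases $H+\lambda I$ has entries in $\mathcal O$ and reduces to $A$. By Gauss's lemma, the monic irreducible factors of its characteristic polynomial have coefficients in $\mathcal O$. So $m_1(\mathcal E_k)$ is at most the number of roots of the characteristic polynomial of $A$ over $F$, counted with multiplicity, that have degree at most $k$ over $F$.

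These roots are the images of
\[
\alpha=\sum_{i=1}^d(z_i+z_i^{-1}),\qquad z_i=e^{\pi\sqrt{-1}\,a_i/(L+1)},\quad 1\le a_i\le L.
\]
At the cost of a factor $3^d$, we may take the $z_i$ independent and uniform among all $(2L+2)$th roots of unity. It remains to bound the probability that $\alpha$ has small degree.

(a) After reduction, the $z_i$ are uniform among the $m$th roots of unity in $\overline{\F}_p$, where $m$ is the part of $2L+2$ coprime to $p$. Let $f=\ord_m(p)\ge L^\delta$. Suppose that $z$ has order $m/g$. The kernel of $(\Z/m)^\times\to(\Z/(m/g))^\times$ has at most $g$ elements, so $z$ has degree at least $f/g$ over $\F_p$. Hence $w=z+z^{-1}$ has degree at least $f/(2g)$. Also $\P(g>\sqrt f)\le\tau(m)/\sqrt f$, where $\tau(m)=L^{o(1)}$ is the number of divisors of $m$.

Fix $j\ge1$ and $y\in\overline{\F}_p$, and let $t$ be the degree of $y$. The law of $w^{p^j}-w$ is invariant under Frobenius, so this variable equals $y$ with probability at most $1/t$. If it equals $y$, then $w^{p^{jt}}-w\in\F_{p^t}$. Iterating $p$ times shows that $w$ has degree at most $pjt$. When $t<\sqrt f/(2pj)$, this forces $g>\sqrt f$. For every $y$, therefore,
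\[
\P(w^{p^j}-w=y)\le\frac{2pj+\tau(m)}{\sqrt f}.
\]
Conditioning on $z_2,\dots,z_d$, we get the same bound for $\P(\alpha^{p^j}=\alpha)$. Sum over $j\le k[F:\F_p]$. The result is at most $Ck(k+\tau(m))/\sqrt f\le CL^{-\delta/6}$.

(b) Consider the first $k+1$ primes $s$ not dividing $2L+2$. They are at most $Ck\log L$, and each defines an automorphism $z\mapsto z^s$ of the cyclotomic field. If $\alpha$ has degree at most $k$, two of these automorphisms, say those of $s$ and $s'$, agree on $\alpha$. For fixed $z_2,\dots,z_d$, this prescribes the value of
\[
z_1^s+z_1^{-s}-z_1^{s'}-z_1^{-s'},
\]
which leaves at most $2\max(s,s')$ choices of $z_1$. Summing over pairs gives a probability of at most $Ck^3L^{-1}\log L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $k$ as in Lemma \ref{lem:degree}, and let $\theta n$ be the bound given there. The characteristic polynomial of $H$ has coefficients in $\Q(\lambda)$, so every conjugate of a repeated root is a repeated root. A repeated eigenvalue outside $\mathcal E_k$ therefore forces $m_2(\R)>k$. By Markov's inequality and Lemma \ref{lem:flip},
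\[
\P(H\text{ has a repeated eigenvalue})\le\frac{\E\,m_2(\R)}{k}+\E\,m_2(\mathcal E_k)\le CL^\eps\Big(\frac1k+\theta\Big)+2n^{-10}.
\]
For small $\eps$ and large $L$, the right side is at most $L^{-\delta/7}$ in case (a) and at most $L^{-1/5}$ in case (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGM} L. Babai, D. Yu. Grigoryev and D. M. Mount, \emph{Isomorphism of graphs with bounded eigenvalue multiplicity}, Proc. 14th ACM STOC (1982), 310--324.

\bibitem{BK} L. Bary-Soroker and G. Kozma, \emph{Irreducible polynomials of bounded height}, Duke Math. J. 169 (2020).

\bibitem{BLMS} L. Buhovsky, A. Logunov, E. Malinnikova and M. Sodin, \emph{A discrete harmonic function bounded on a large portion of $\Z^2$ is constant}, Duke Math. J. 171 (2022).

\bibitem{CJMS} M. Campos, M. Jenssen, M. Michelen and J. Sahasrabudhe, \emph{The least singular value of a random symmetric matrix}, arXiv:2203.06141.

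\bibitem{DS} J. Ding and C. K. Smart, \emph{Localization near the edge for the Anderson Bernoulli model on the two dimensional lattice}, Invent. Math. 219 (2020).

\bibitem{Halasz} G. Hal\'asz, \emph{Estimates for the concentration function of combinatorial number theory and probability}, Period. Math. Hungar. 8 (1977).

\bibitem{Imbrie} J. Z. Imbrie, \emph{Localization and eigenvalue statistics for the lattice Anderson model with discrete disorder}, arXiv:1705.01916.

\bibitem{KKS} J. Kahn, J. Koml\'os and E. Szemer\'edi, \emph{On the probability that a random $\pm1$-matrix is singular}, J. Amer. Math. Soc. 8 (1995).

\bibitem{KP} P. Kurlberg and C. Pomerance, \emph{On the periods of the linear congruential and power generators}, Acta Arith. 119 (2005), 149--169.

\bibitem{Li} L. Li, \emph{Anderson--Bernoulli localization with large disorder on the 2D lattice}, arXiv:2002.11580.

\bibitem{LLZ} L. Li, S. Liu and L. Zhang, \emph{Localization near the edge for the lattice Anderson--Bernoulli model on general dimension}, arXiv:2609.30209.

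\bibitem{LZ} L. Li and L. Zhang, \emph{Anderson--Bernoulli localization on the three-dimensional lattice and discrete unique continuation principle}, Duke Math. J. 171 (2022).

\bibitem{LVY} K. Luh, R. Vogel and A. Yu, \emph{Eigenvalue gaps of random perturbations of large matrices}, arXiv:2211.00606.

\bibitem{Minami} N. Minami, \emph{Local fluctuation of the spectrum of a multidimensional Anderson tight binding model}, Comm. Math. Phys. 177 (1996).

\bibitem{NTV} H. Nguyen, T. Tao and V. Vu, \emph{Random matrices: tail bounds for gaps between eigenvalues}, Probab. Theory Related Fields 167 (2017).

\bibitem{OW} S. O'Rourke and P. M. Wood, \emph{Low-degree factors of random polynomials}, J. Theoret. Probab. 32 (2019).

\bibitem{TV} T. Tao and V. Vu, \emph{Random matrices have simple spectrum}, Combinatorica 37 (2017).

\bibitem{Support} \emph{Eigenfunctions of Bernoulli Schr\"odinger operators have almost full support}, preprint, arXiv:2612.35493 (2026).

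\end{thebibliography}

\end{document}
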